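\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xspace}
\usepackage{paralist}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\newcommand{\taskprob}[3]{
  \begin{center}
    \begin{minipage}{0.96\linewidth}
      \textsc{#1}\\[0.2ex]
      \textbf{Input:} #2\\[0.2ex]
      \textbf{Task:} #3
    \end{minipage}
  \end{center}
}

\newcommand{\maxSMTI}{\textsc{Max-SMTI}\xspace}
\newcommand{\LC}{\textsc{Label Cover}\xspace}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\pp}{\ensuremath{\mathsf{P}}}
\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}}
\newcommand{\wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\seq}[1]{\langle#1\rangle}
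\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\vartriangleright}
\newcommand{\tbeq}{\trianglerighteq}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}

\title{\fpt-Approximability of Stable Marriage\\ Beyond Arbitrary Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \maxSMTI, the problem of finding a largest stable matching when preference lists are incomplete and contain ties, with respect to the number~$\tau$ of agents with ties.
Breaking the ties arbitrarily loses at most $\tau$ pairs.
Chen, Roy, and Simola used this bound to obtain an \fpt-approximation scheme.
We ask how many of these $\tau$ pairs an algorithm can recover, and at what cost.

We show that no constant fraction of them can be guaranteed efficiently.
For every $\gamma<1$, additive error $\gamma\tau$ is \np-hard to achieve, and under the Exponential Time Hypothesis (ETH) it cannot be achieved in \fpt\ time with respect to~$\tau$.
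Both statements hold even if only one side has ties.
If both sides may have ties, then $\fpt\neq\wone$ already excludes every $\gamma<\frac12$.

We complement this with an exact algorithm that runs in $\min\{(2+k/\tau)^{O(\tau)},2^{O(k)}\}\cdot n^{O(1)}$ time, where $k$ is the optimum and $n$ is the number of agents.
It improves the exponential part of the running time for a factor-$(1-\eps)$ approximation from $(\tau/\eps)^{O(\tau/\eps)}$ to $(1/\eps)^{O(\tau)}$.
Under Gap-ETH, this is optimal up to the constant in the exponent for every sufficiently small fixed~$\eps$.
\end{abstract}

\section{Introduction}

Clearinghouses that assign students to schools or doctors to hospitals usually look for a \emph{stable} matching, in which no two participants would both rather have each other than keep what they were given.
Gale and Shapley~\cite{GS62} showed how to find one when preferences are strict.
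In practice, some participants are indifferent between several options.
One can break these ties and run the same algorithm, but if the lists are incomplete, then the way the ties are broken affects how many participants are matched.
Finding a largest stable matching is known as \maxSMTI, and it is \np-hard~\cite{MIIMM02}.

A poor tie-breaking can only do limited damage.
If $\tau$ agents have ties, then every stable matching has at least $\OPT-\tau$ pairs~\cite{HIIMMMS03}.
Chen, Roy, and Simola~\cite{CRS25} turned this bound into a fixed-parameter tractable (\fpt) approximation scheme for the parameter~$\tau$, although the exact problem is \wone-hard~\cite{MS10}.
Their scheme has two cases.
If $\OPT$ is at least about $\tau/\eps$, then every stable matching is a factor-$(1-\eps)$ approximation.
Otherwise $\OPT$ is small, and the instance is solved exactly.

Thus, on large instances, the scheme may lose all $\tau$ pairs that depend on the tie-breaking.
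On small instances, it recovers them in time that is superexponential in~$\tau$.
This leads to our question:
\begin{quote}
\emph{How many of the $\tau$ pairs that arbitrary tie-breaking may lose can an algorithm recover, and at what cost?}
\end{quote}
For instance, is there an \fpt-algorithm that always finds a stable matching of size $\OPT-\eps\tau$, or at least one of size $\OPT-0.99\tau$?

\subsection{Our Contributions}

Let $n$ be the number of agents and $k$ the size of a largest stable matching.
Our first result is that the coefficient $1$ in the additive guarantee of arbitrary tie-breaking cannot be lowered.
For every $\gamma<1$, finding a stable matching of size at least $\OPT-\gamma\tau$ is \np-hard.
It is also impossible in $f(\tau)\cdot n^{O(1)}$ time under the Parameterized Inapproximability Hypothesis (PIH), and hence under ETH (Theorem~\ref{thm:additive} and Corollary~\ref{cor:additive}).
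This holds even if only men have ties and each of these men has a single tie as his whole list.
For ties of length at most~$L$, the best coefficient achievable in polynomial time is $1-L^{-\Theta(1)}$ as $L$ grows, unless $\pp=\np$ (Corollary~\ref{cor:length}).
With ties on both sides, the weaker assumption $\fpt\neq\wone$ excludes every $\gamma<\frac12$ (Theorem~\ref{thm:wone}).

Our second result determines the cost of recovering the pairs.
We solve \maxSMTI exactly in $(2+k/\tau)^{O(\tau)}\cdot n^{O(1)}$ time (Theorem~\ref{thm:exact}).
The same algorithm runs in $2^{O(k)}\cdot n^{O(1)}$ time, which improves on the $k^{O(k)}$ dependence of Adil et al.~\cite{AGRSZ18}.
It yields a factor-$(1-\eps)$ approximation in $(1/\eps)^{O(\tau)}\cdot n^{O(1)}$ time (Corollary~\ref{cor:scheme}), whereas the exponential term in~\cite{CRS25} is $(\tau/\eps)^{O(\tau/\eps)}$.
Under Gap-ETH, both exponents $O(\tau)$ are optimal up to a constant factor (Theorem~\ref{thm:gapeth}).

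\subsection{Related Work}

Halld\'orsson et al.~\cite{HIIMMMS03} proved that the sizes of any two stable matchings differ by at most the number of lists with ties.
Most later work concerns approximation ratios.
The ratio $\frac23$ is achievable in polynomial time~\cite{McD09,Kir13}, and it is optimal under a strengthening of the Unique Games Conjecture~\cite{DMM21}.
Ratios above $\frac{29}{33}$ are \np-hard to achieve~\cite{Yan07}.
If only one side has ties, then Lam and Plaxton~\cite{LP19} achieve the better ratio $(1+1/e)^{-1}$.
Lower bounds on the ratio also give additive lower bounds $\gamma\tau$ for some constants~$\gamma$, but only against polynomial time.
We know of no earlier lower bound in which $\gamma$ approaches~$1$, and of none against \fpt\ time for any $\gamma>0$.

Marx and Schlotter~\cite{MS10} proved that \maxSMTI is \wone-hard for the number of ties, and hence for~$\tau$, and that it is \fpt\ for the total length of the ties.
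Adil et al.~\cite{AGRSZ18} gave a kernel of size $O(k^2)$ and the exact algorithm on which the scheme of~\cite{CRS25} relies.

The work closest to our algorithm is due to Miyazaki and Tamaki~\cite{MT26}.
They solve instances with $N$ agents per side in $22.74^{N}\cdot N^{O(1)}$ time by listing the stable matchings of auxiliary instances, an approach that Kavitha~\cite{Kav19} had used for popular matchings.
We reuse their listing argument in Claim~\ref{cl:list}.
Their bound is exponential in the number of agents, which is not bounded by any function of~$\tau$, and which the kernel only bounds by $O(k^2)$.
Our addition is a way to confine the listing to $2\tau$ agents and to handle all other agents in polynomial time.

\section{Preliminaries}

We write $[t]$ for $\{1,\dots,t\}$.
For a set $Q$ of agents, $\seq{Q}$ denotes a fixed linear order of~$Q$, the same wherever it occurs.

\paragraph{Preferences and stable matchings.}
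An instance $I$ consists of a bipartite \emph{acceptability graph} on $n$ agents, called men and women, and a weak order $\succeq_v$ of the neighborhood $N(v)$ for each agent~$v$.
We write $\succ_v$ for the strict part of $\succeq_v$, and ``prefers'' always refers to~$\succ_v$.
The symbol $\bot$ stands for having no partner and is worse than every neighbor.
A \emph{tie} is an indifference class with at least two members, and its \emph{length} is the number of members.
An agent whose list contains a tie is \emph{tied}.
We denote the set of tied agents by~$T$ and put $\tau\coloneqq|T|$.

For a matching $M$, let $M(v)\in N(v)\cup\{\bot\}$ be the partner of~$v$, and let $V(M)$ be the set of matched agents.
An edge $\{u,w\}$ \emph{blocks} $M$ if $w\succ_u M(u)$ and $u\succ_w M(w)$.
A matching that no edge blocks is (weakly) \emph{stable}.
A \emph{tie-breaking} refines every list to a linear order.
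A matching that is stable after some lists have been refined is also stable for the original lists.
We need two facts about instances without ties.
\begin{compactitem}
\item[(S1)] A stable matching exists and can be found in polynomial time~\cite{GS62}. All stable matchings match the same agents~\cite{GS85}.
\item[(S2)] An instance with complete lists and $s$ agents per side has $O(3.55^s)$ stable matchings~\cite{PP21}, and they can be listed in polynomial time per matching~\cite{Gus87}. The first bound of the form $2^{O(s)}$ is from~\cite{KOW18}.
\end{compactitem}

\medskip
The size bound in the next lemma is the one from~\cite{HIIMMMS03,CRS25}.
We include the argument because we also need the second bound.

\begin{lemma}\label{lem:paths}
Any two stable matchings $M$ and $M'$ satisfy $|M|\le|M'|+\tau$ and $|V(M)\setminus V(M')|\le2\tau$.
\end{lemma}

\begin{proof}
It suffices to show that every path component $(v_1,\dots,v_t)$ of $M\triangle M'$ contains a tied agent.
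Suppose that one does not.
For $i<t$, let $M_i\in\{M,M'\}$ be the matching that does not contain $\{v_i,v_{i+1}\}$.
Agent $v_1$ prefers $v_2$ to $M_1(v_1)=\bot$.
Assume that $v_i$ prefers $v_{i+1}$ to $M_i(v_i)$.
Since $M_i$ is stable and $v_{i+1}$ is not tied, $v_{i+1}$ prefers $M_i(v_{i+1})$ to~$v_i$.
Hence the path continues with $v_{i+2}=M_i(v_{i+1})$, and $v_{i+1}$ prefers $v_{i+2}$ to $M_{i+1}(v_{i+1})=v_i$.
By induction the path never ends, a contradiction.
\end{proof}

\paragraph{Problem definitions.}
We study the following problem.

\taskprob{Max-SMTI}{An instance $I$ as above.}{Find a stable matching of the largest possible size, denoted $\OPT(I)$.}

\noindent Our main reduction starts from the following problem.

\taskprob{Label Cover}{A tuple $\Lambda=(X,Y,E,\Sigma,(\pi_e)_{e\in E})$, where $(X\cup Y,E)$ is a bipartite multigraph without isolated vertices, $\Sigma$ is a set of labels, and $\pi_e\colon\Sigma\to\Sigma$.}{Find a labeling $\sigma\colon X\cup Y\to\Sigma$ that satisfies the largest possible fraction of the edges, denoted $\val(\Lambda)$. An edge $e=(x,y)$ is satisfied if $\pi_e(\sigma(x))=\sigma(y)$.}

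\paragraph{Fixed-parameter approximability.}
All algorithms are deterministic.
\emph{\fpt\ time} means $f(\tau)\cdot n^{O(1)}$ for a computable function~$f$, unless another parameter is named.
An algorithm has \emph{additive error} $\gamma\tau$ if it always returns a stable matching of size at least $\OPT(I)-\gamma\tau$.
It is a \emph{factor-$(1-\eps)$ approximation} if the size is always at least $(1-\eps)\OPT(I)$.

PIH~\cite{LRSZ20} asserts the following for some $\alpha>0$.
No \fpt-algorithm, parameterized by the size of the constraint graph, distinguishes satisfiable binary constraint satisfaction instances from those in which every assignment violates at least an $\alpha$-fraction of the constraints.
Guruswami et al.~\cite{GLRSW24} proved that ETH implies PIH.
We use the following sources of hardness.
\begin{compactitem}
\item[(H1)] There is a constant $c_0$ such that for every $\eta\in(0,\frac12]$ it is \np-hard to distinguish $\val(\Lambda)=1$ from $\val(\Lambda)\le\eta$, even if $|\Sigma|$ and all degrees are at most $\eta^{-c_0}$~\cite{ALMSS98,Raz98,Fei98}.
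\item[(H2)] Under PIH, for every $\eta\in(0,1)$, no \fpt-algorithm with parameter $|E|$ distinguishes $\val(\Lambda)=1$ from $\val(\Lambda)\le\eta$.
This is the standard consequence of passing to the constraint--variable game and repeating it in parallel a constant number of times, using the bound of Rao~\cite{Rao11}, which does not depend on the alphabet.
\item[(H3)] Unless $\fpt=\wone$, no \fpt-algorithm with parameter $h$ distinguishes graphs that have a clique of size $h$ from graphs in which all cliques have size less than $h/2$~\cite{Lin21}.
\item[(H4)] \emph{Gap-ETH}~\cite{Din16,MR17} asserts the following for some constants $\alpha,\lambda>0$ and $\Delta\in\mathbb N$.
Given a 3-CNF formula with $m$ clauses in which every variable occurs at most $\Delta$ times, no $O(2^{\lambda m})$-time algorithm distinguishes whether it is satisfiable or every assignment violates at least $\alpha m$ clauses.
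Bounding the occurrences is without loss of generality~\cite{PY91}.
\end{compactitem}

\section{Additive \texorpdfstring{\fpt}{FPT}\ Inapproximability of \texorpdfstring{\maxSMTI}{Max-SMTI}}

In this section, we show that arbitrary tie-breaking has the best possible additive guarantee, up to lower-order terms.
By Lemma~\ref{lem:paths}, each tied agent is worth at most one pair.
So almost every tied agent must gain a pair in a yes-instance, and almost none may do so in a no-instance.

We achieve this by letting tied men gain only when many of them coordinate.
A tied man chooses a label for a vertex $x\in X$ by taking a woman from a group that represents this label.
The first few men who choose the label only displace dummies, who stay unmatched.
The later ones displace men who move along the edges at $x$ to groups that represent labels of vertices in~$Y$.
There, the first few arrivals again displace dummies, and only the later ones enlarge the matching.
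If the choices are consistent, then the dummies absorb a small fraction of the gain.
If they are scattered, then the dummies absorb almost all of it.
To extract a labeling, we use the usual random choice from short lists of labels; see for instance~\cite{Fei98}.

\begin{theorem}\label{thm:additive}
Let $0<\delta<\frac12$.
Given an instance $I$ of \maxSMTI and a number $k_0$ such that every stable matching has size at least~$k_0$, it is \np-hard to tell which of the following holds:
\begin{compactenum}[(i)]
\item $\OPT(I)\ge k_0+(1-\delta)\tau$.
\item $\OPT(I)\le k_0+\delta\tau$.
\end{compactenum}
Under PIH, and hence under ETH, the two cases cannot be told apart in \fpt\ time.
Both statements hold even if only men are tied and each tied man is indifferent between all women in his list.
\end{theorem}

\begin{proof}
Fix an integer $\ell\ge2/\delta$ and let $\eta\coloneqq\ell^{-4}$.
Let $\Lambda=(X,Y,E,\Sigma,(\pi_e)_{e\in E})$ be an instance of \LC with $m$ edges, and let $d_v$ be the degree of vertex~$v$.

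\paragraph{Agents.} We create the following agents.
\begin{compactitem}[--]
\item For each $x\in X$, a set $S_x$ of $(\ell+1)d_x$ men, called \emph{selectors}.
\item For each $x\in X$ and $a\in\Sigma$, a \emph{group} $H_{x,a}$ of $(\ell+1)d_x$ women.
\item For each $y\in Y$ and $b\in\Sigma$, a \emph{group} $H_{y,b}$ of $d_y$ women.
\item For each $v\in X\cup Y$ and $a\in\Sigma$, a set $D_{v,a}$ of $d_v$ men, called \emph{dummies}.
\item For each $e\in E$, $a\in\Sigma$, and $r\in[\ell]$, a man $p_{e,a,r}$ and his \emph{spare} woman $z_{e,a,r}$.
\end{compactitem}
For $x\in X$ and $y\in Y$, let
\begin{align*}
P_{x,a}&\coloneqq\{p_{e,a,r}\mid e\text{ is incident to }x,\ r\in[\ell]\},\\
P_{y,b}&\coloneqq\{p_{e,a,r}\mid e\text{ is incident to }y,\ a\in\pi_e^{-1}(b),\ r\in[\ell]\}.
\end{align*}
Note that $|P_{x,a}|=\ell d_x$.

\paragraph{Agents' preference orders.}
Each selector in $S_x$ finds exactly the women in $\bigcup_{a\in\Sigma}H_{x,a}$ acceptable and is indifferent between them.
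All other lists are strict.
With $e=(x,y)$, they are:
\begin{alignat*}{2}
p_{e,a,r}&\colon\ \seq{H_{x,a}}\succ\seq{H_{y,\pi_e(a)}}\succ z_{e,a,r},\qquad&
\text{each woman in }H_{x,a}&\colon\ \seq{S_x}\succ\seq{P_{x,a}}\succ\seq{D_{x,a}},\\
\text{each man in }D_{v,a}&\colon\ \seq{H_{v,a}},&
\text{each woman in }H_{y,b}&\colon\ \seq{P_{y,b}}\succ\seq{D_{y,b}},\\
&&z_{e,a,r}&\colon\ p_{e,a,r}.
\end{alignat*}
This defines $I$.
The tied agents are the selectors, so $\tau=(\ell+1)m$.
Let $k_0$ be the total number of women in the groups.

\begin{claim}\label{cl:full}
Every stable matching matches all women in the groups.
Hence its size is $k_0$ plus the number of matched spare women.
\end{claim}

\begin{claimproof}
For each group $H$, there are $|H|$ men whose lists begin with $\seq H$.
They form the set $P_{x,a}\cup D_{x,a}$ if $H=H_{x,a}$, and the set $D_{y,b}$ if $H=H_{y,b}$.
If a woman in $H$ is unmatched, then one of these men has no partner in~$H$, and the two block the matching.
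\end{claimproof}

\begin{claim}\label{cl:yes}
If $\val(\Lambda)=1$, then $\OPT(I)\ge k_0+(\ell-1)m$.
\end{claim}

\begin{claimproof}
Let $\sigma$ satisfy all edges.
For $y\in Y$, let $Q_y$ consist of the $\ell d_y$ men $p_{e,\sigma(x),r}$ with $e=(x,y)\in E$ and $r\in[\ell]$.
Then $Q_y\subseteq P_{y,\sigma(y)}$.
We assign to each group as many men as it has women.
\begin{compactitem}[--]
\item $H_{x,\sigma(x)}$ receives $S_x$, and each other group $H_{x,a}$ receives $P_{x,a}\cup D_{x,a}$.
\item $H_{y,\sigma(y)}$ receives the $d_y$ men of $Q_y$ that come first in $\seq{P_{y,\sigma(y)}}$, and each other group $H_{y,b}$ receives $D_{y,b}$.
\end{compactitem}
The women of a group $H$ share one list.
We match the $i$th woman of $\seq H$ to the assigned man who is $i$th best on this list.
The remaining $(\ell-1)d_y$ men of each $Q_y$ are matched to their spare women.
The resulting matching has size $k_0+(\ell-1)m$.

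We verify that no man is in a blocking pair.
Selectors have a first choice.
No man prefers a spare woman to his partner, as all men $p_{e,a,r}$ are matched.
If a man prefers another woman in the group of his partner, then she comes earlier in that group and has a better man.
It remains to consider men who prefer a group to which they were not assigned.
\begin{compactitem}[--]
\item A dummy in $D_{v,\sigma(v)}$ prefers $H_{v,\sigma(v)}$, but ranks below all men assigned to it.
\item A man $p_{e,\sigma(x),r}\in Q_y$ prefers $H_{x,\sigma(x)}$, but ranks below the selectors assigned to it.
If he is matched to his spare woman, then he also prefers $H_{y,\sigma(y)}$, but ranks below the $d_y$ men assigned to it.
\end{compactitem}
Hence the matching is stable.
\end{claimproof}

\begin{claim}\label{cl:no}
$\OPT(I)\le k_0+\ell^4\cdot\val(\Lambda)\cdot m$.
\end{claim}

\begin{claimproof}
Let $M$ be a stable matching. For $x\in X$ and $y\in Y$, define
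\begin{align*}
L_x&\coloneqq\{a\in\Sigma\mid\text{some man in }P_{x,a}\text{ has no partner in }H_{x,a}\},\\
L_y&\coloneqq\{b\in\Sigma\mid\text{some man in }P_{y,b}\text{ is matched to his spare woman}\}.
\end{align*}

Let $a\in L_x$.
Some man in $P_{x,a}$ prefers all women in $H_{x,a}$ to his situation in~$M$, so none of them is matched to a dummy.
Fewer than $\ell d_x$ of them are matched into $P_{x,a}$.
By Claim~\ref{cl:full}, more than $d_x$ of them are matched into~$S_x$.
Since $|S_x|=(\ell+1)d_x$, we obtain $|L_x|\le\ell$.

Let $b\in L_y$.
For the same reason, no woman in $H_{y,b}$ is matched to a dummy.
So each of these $d_y$ women has a partner $p_{e,a,r}$ with $e=(x,y)$ for some~$x$.
This man has no partner in $H_{x,a}$, so $a\in L_x$.
For fixed $y$, there are at most $d_y\cdot\ell\cdot\ell$ such triples $(e,a,r)$.
Hence $|L_y|\le\ell^2$.

For $e=(x,y)$, let $g_e$ be the number of labels $a\in L_x$ with $\pi_e(a)\in L_y$.
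If $z_{e,a,r}$ is matched, then $a$ is such a label.
Therefore $|M|\le k_0+\ell\sum_e g_e$ by Claim~\ref{cl:full}.
Now label each vertex $v$ independently with a uniformly random member of~$L_v$, or arbitrarily if $L_v=\emptyset$.
Edge $e$ is satisfied with probability at least $g_e/\ell^3$.
Thus $\sum_e g_e\le\ell^3\cdot\val(\Lambda)\cdot m$, and the claim follows.
\end{claimproof}

If $\val(\Lambda)=1$, then $\OPT(I)-k_0\ge\frac{\ell-1}{\ell+1}\tau\ge(1-\delta)\tau$ by Claim~\ref{cl:yes}.
If $\val(\Lambda)\le\eta$, then $\OPT(I)-k_0\le\frac{1}{\ell+1}\tau\le\delta\tau$ by Claim~\ref{cl:no}.
The construction takes polynomial time, and $\tau=(\ell+1)|E|$.
So the two statements follow from (H1) and (H2), respectively.
\end{proof}

An algorithm with additive error $\gamma\tau$ tells the two cases apart whenever $\gamma<1-2\delta$.
This answers the first half of our question.

\begin{corollary}\label{cor:additive}
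Let $\gamma<1$.
Even if only men are tied, \maxSMTI cannot be approximated with additive error $\gamma\tau$ in polynomial time unless $\pp=\np$, nor in \fpt\ time unless PIH and ETH both fail.
\end{corollary}

The ties in our reduction become longer as $\gamma$ approaches~$1$.
This is unavoidable, and the reduction gives the right dependence up to a polynomial.
The algorithm below tries every member of a tie in the first position, as in the shifting algorithm of Halld\'orsson et al.~\cite{HIMY07}.

\begin{corollary}\label{cor:length}
If all ties have length at most~$L$, then additive error $(1-1/L)\tau$ is achievable in polynomial time.
There is a constant $c>0$ such that for every sufficiently large~$L$, additive error $(1-L^{-c})\tau$ is \np-hard to achieve on such instances.
\end{corollary}

\begin{proof}
Number the members of each tie.
For each $i\in[L]$, take a tie-breaking $I_i$ that puts the $i$th member of each tie first within that tie, if there is such a member.
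Compute a stable matching $M_i$ of~$I_i$, and return the largest of these matchings.

Let $M^*$ be optimal.
Call a tied agent $v$ \emph{good for $i$} if $M^*(v)=\bot$ or $I_i$ puts $M^*(v)$ first within its indifference class in the list of~$v$.
Each tied agent is good for some index, so some $i$ has at least $\tau/L$ good agents.
Let $I'$ arise from $I$ by refining only their lists, as in~$I_i$.
No agent $v$ prefers anyone new to $M^*(v)$, so $M^*$ is stable in~$I'$.
So is $M_i$, since $I_i$ refines~$I'$.
Lemma~\ref{lem:paths}, applied to $I'$, gives $|M^*|-|M_i|\le(1-1/L)\tau$.

For the lower bound, apply the reduction of Theorem~\ref{thm:additive} to the instances in (H1).
The ties have length at most $(\ell+1)\ell^{8c_0}\le\ell^{8c_0+2}$, and the bounds for the two cases differ by $(1-\frac3{\ell+1})\tau$.
Let $c\coloneqq1/(16c_0+4)$ and $\ell\coloneqq\lfloor L^{2c}\rfloor$.
Then the ties have length at most~$L$, and $\frac3{\ell+1}<L^{-c}$ for large~$L$.
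\end{proof}

It is not known whether PIH follows from $\fpt\neq\wone$.
With ties on both sides, we obtain half of the gap from the latter assumption alone.
We use a second construction, which we will need again in Section~\ref{sec:algo}.

A \emph{selection instance} consists of pairwise disjoint non-empty sets $A_1,\dots,A_p,B_1,\dots,B_p$ with $N$ elements in total, and a symmetric \emph{conflict} relation between $\bigcup_iA_i$ and $\bigcup_jB_j$.
A \emph{selection} picks one element $a_i\in A_i$ and one element $b_i\in B_i$ for each $i\in[p]$.

\begin{lemma}\label{lem:selection}
Given a selection instance, one can construct in polynomial time an instance $I$ of \maxSMTI with $\tau\le2p$ and the following properties.
\begin{compactenum}[(i)]
\item If there is a selection without conflicts, then $\OPT(I)=N+2p$.
\item If $I$ has a stable matching of size $N+2p-r$, then $0\le r\le p$, and there are a selection and sets $J_A,J_B\subseteq[p]$ of size $p-r$ such that no $a_i$ with $i\in J_A$ conflicts with any $b_j$ with $j\in J_B$.
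\end{compactenum}
\end{lemma}

\begin{proof}
For each of the $2p$ sets~$Q$, create an agent $s_Q$, and for each $q\in Q$, create agents $w_q,u_q,z_q$.
Agent $s_Q$ is indifferent between all $w_q$ with $q\in Q$. The other lists are
\[
w_q\colon\ s_Q\succ u_q,\qquad
u_q\colon\ w_q\succ\seq{\{u_{q'}\mid q'\text{ conflicts with }q\}}\succ z_q,\qquad
z_q\colon\ u_q.
\]
If $Q$ is one of the sets $A_i$, then $s_Q$ and $u_q$ are men, and $w_q$ and $z_q$ are women.
For the sets $B_j$, the sides are exchanged.
So the acceptability graph is bipartite.

We first prove (ii).
In a stable matching, each $s_Q$ is matched, being the first choice of its neighbors.
We select $q$ if $s_Q$ is matched to~$w_q$.
If $q$ is not selected, then $u_q$ is matched to~$w_q$, as otherwise these two block.
If $q$ is selected, then $u_q$ is matched, as otherwise $u_q$ and $z_q$ block.
Its partner is $z_q$ or an agent $u_{q'}$ with $q'$ selected.
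If there are $r$ pairs of the form $\{u_q,u_{q'}\}$, then the matching has size $N+(2p-2r)+r=N+2p-r$.
Let $J_A$ and $J_B$ index the selected elements $q$ for which $u_q$ is matched to~$z_q$.
Both sets have size $p-r$.
If two of these elements $q,q'$ were in conflict, then $\{u_q,u_{q'}\}$ would block.

For (i), take the pairs $\{s_Q,w_q\}$ and $\{u_q,z_q\}$ for each selected $q\in Q$, and the pair $\{u_q,w_q\}$ for each other~$q$.
The agents without a first choice are the $u_q$ with $q$ selected, and the $w_q$ and $z_q$ with $q$ not selected.
No two of them are adjacent, so the matching is stable.
It has size $N+2p$, which is optimal by~(ii).
\end{proof}

\begin{theorem}\label{thm:wone}
Let $0\le\gamma<\frac12$.
Unless $\fpt=\wone$, \maxSMTI cannot be approximated with additive error $\gamma\tau$ in \fpt\ time.
\end{theorem}

\begin{proof}
Fix a positive integer $t$ with $(3/4)^t\le1-2\gamma$.
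Given a graph $\Gamma$ and a number~$h$, we build a selection instance with $p=h^t$, whose sets are indexed by the tuples in $[h]^t$.
For $\mathbf i=(i_1,\dots,i_t)$, both $A_{\mathbf i}$ and $B_{\mathbf i}$ are copies of the set of all maps from $\{i_1,\dots,i_t\}$ to the vertices of~$\Gamma$.
A map $\varphi$ on the $A$-side conflicts with a map $\psi$ on the $B$-side if there are $i$ in the domain of $\varphi$ and $j$ in the domain of $\psi$ such that
\begin{compactitem}[--]
\item $i=j$ and $\varphi(i)\neq\psi(j)$, or
\item $i\neq j$ and $\{\varphi(i),\psi(j)\}$ is not an edge of~$\Gamma$.
\end{compactitem}
We apply Lemma~\ref{lem:selection}.
This takes polynomial time and gives $\tau\le2h^t$.

If $\{v_1,\dots,v_h\}$ is a clique, then the restrictions of the map $i\mapsto v_i$ form a selection without conflicts.
In this case, an algorithm with additive error $\gamma\tau$ returns a stable matching of size at least $N+2p-2\gamma p$.

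Conversely, suppose that a stable matching of this size exists.
By Lemma~\ref{lem:selection}(ii), there are at least $(1-2\gamma)p\ge(3h/4)^t$ selected maps on each side with no conflict between the two sides.
On each side, these maps belong to distinct tuples, so their domains together contain at least $3h/4$ indices.
Hence at least $h/2$ indices occur on both sides.
For such an index~$i$, all of these maps that are defined at $i$ take the same value~$v_i$.
For two such indices $i\neq j$, the vertices $v_i$ and $v_j$ are adjacent.
So $\Gamma$ has a clique of size at least $h/2$, and the theorem follows from (H3).
\end{proof}

\section{Optimal \texorpdfstring{\fpt}{FPT}-approximability of \texorpdfstring{\maxSMTI}{Max-SMTI}}\label{sec:algo}

In this section, we turn to the cost of recovering the lost pairs.
Guessing the partner of each tied agent takes $\log n$ bits per agent.
We show that $O(\log(2+k/\tau))$ bits per tied agent suffice.
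The idea is to guess only the \emph{set} of their partners, together with a lower bound on how well each tied agent and each partner must be matched.
What remains is a maximum matching problem and a stable matching problem without ties.
If the lower bounds are as weak as possible, then they form a stable matching of a small auxiliary instance, and so there are few candidates for them.

\begin{theorem}\label{thm:exact}
An instance of \maxSMTI with $\tau\ge1$ tied agents and optimum $k$ can be solved in time
\[
\min\bigl\{(2+k/\tau)^{O(\tau)},\ 2^{O(k)}\bigr\}\cdot n^{O(1)}.
\]
\end{theorem}

\begin{proof}
Fix a tie-breaking, and write $\tb_v$ for the resulting linear order of agent~$v$, with $\bot$ last.
Compute a stable matching $M_0$ for it.
Let $X\coloneqq V(M_0)$, and let $Y$ be the set of all other agents.
Then $|X|\le2k$, and no two agents in $Y$ are adjacent.

\paragraph{Guesses.}
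A \emph{guess} is a triple $(Z,A,d)$ of the following form.
\begin{compactitem}[--]
\item $Z$ is a subset of $Y$. We put $C\coloneqq X\cup Z$ and $F\coloneqq Y\setminus Z$.
\item $A$ is a set with $T\cap C\subseteq A\subseteq C$. We put $R\coloneqq C\setminus A$.
\item $d$ assigns to each $a\in A$ a \emph{demand} $d(a)\in(N(a)\cap C)\cup\{\bot\}$.
\end{compactitem}
Thus $A$, $R$, and $F$ partition the agents, and no agent in $R$ is tied.
An agent $a\in A$ \emph{covers} an edge $\{a,v\}$ with $v\in C$ if $d(a)\tbeq_a v$.
A matching $M$ \emph{fits} the guess if the following hold.
\begin{compactenum}[(a)]
\item Every edge inside $A$ is covered by one of its endpoints.
\item No pair of $M$ joins $R$ to $A\cup F$.
\item $M(a)\succeq_a d(a)$ for every $a\in A$.
\item $M(v)\succeq_v y$ for every edge $\{v,y\}$ with $v\in C$ and $y\in F$.
\item $M(r)\succeq_r a$ for every edge $\{a,r\}$ with $a\in A$ and $r\in R$ that $a$ does not cover.
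\item No edge inside $R$ blocks $M$.
\end{compactenum}

\begin{claim}\label{cl:solve}
Every matching that fits a guess is stable.
Given a guess, one can find in polynomial time a largest matching that fits it, or decide that there is none.
\end{claim}

\begin{claimproof}
There are no edges inside~$F$, and by (d), no edge between $C$ and $F$ blocks.
If $a$ covers $\{a,v\}$, then $M(a)\succeq_a d(a)\succeq_a v$ by~(c), so this edge does not block.
By (a), every remaining edge has an endpoint in~$R$, and it does not block by (e) or~(f).

For the algorithm, first check (a), which does not depend on~$M$.
By (b), $M$ is the union of a matching $M_1$ on $A\cup F$ and a matching $M_2$ on~$R$.
Each requirement in (c)--(f) concerns only one of the two, so we optimize them separately.

The requirements on $M_1$ are lower bounds on the partners of agents in~$A$.
They forbid some edges and force some agents to be matched.
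A largest matching with these properties can be found by one weighted bipartite matching computation.

For $M_2$, restrict the instance to~$R$.
If (d) and (e) impose lower bounds on $r\in R$, then let $v_r\notin R$ be the best of them.
Add a new agent who accepts only~$r$, and insert this agent into the list of $r$ at the position of~$v_r$.
The resulting instance is bipartite and has no ties.
The feasible choices for $M_2$ are exactly its stable matchings that leave all new agents unmatched.
By (S1), either all of its stable matchings have this property or none has, and they all have the same size.
So it suffices to compute one of them.
\end{claimproof}

\paragraph{The guesses that we try.}
A vector $(c_x)_{x\in X}$ of non-negative integers \emph{generates} a set $Z$ as follows.
Start with $Z=\emptyset$ and go through $X$ in a fixed order.
At agent~$x$, add to $Z$ the $c_x$ members of $(N(x)\cap Y)\setminus Z$ that are best under~$\tb_x$.
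If there are not enough members, then discard the vector.

We call $d$ \emph{envy-free} if there are no $a,a'\in A$ and $v\in N(a)$ with
\[
d(a')=v,\qquad v\tb_a d(a),\qquad\text{and}\qquad a\tb_v a'.
\]
A guess is \emph{small} if $Z$ is generated by a vector with sum at most $\min\{2\tau,|X|\}$, $|A|\le2\tau$, and $d$ is envy-free.

\begin{claim}\label{cl:small}
Every stable matching $M$ fits a small guess.
\end{claim}

\begin{claimproof}
We first choose $Z$. For $x\in X$, let
\[
Z_x\coloneqq
\begin{cases}
\{y\in N(x)\cap Y\mid y\succ_x M(x)\}&\text{if $x$ is tied},\\
\{y\in N(x)\cap Y\mid y\succeq_x M(x)\}&\text{otherwise},
\end{cases}
\]
and let $Z\coloneqq\bigcup_{x\in X}Z_x$.
Each $Z_x$ is an initial segment of $N(x)\cap Y$ under~$\tb_x$.
Hence $Z$ is generated by the vector in which $c_x$ counts the members of $Z_x$ that lie in no earlier set~$Z_{x'}$.
This vector has sum~$|Z|$.
Every $y\in Z_x$ is matched in~$M$, since otherwise $y\succ_x M(x)$ and $\{x,y\}$ blocks.
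So $|Z|\le|V(M)\setminus V(M_0)|\le2\tau$ by Lemma~\ref{lem:paths}.
Moreover, $|Z|\le|X|$, because the members of $Z$ have distinct partners in~$X$.

Consider an edge $\{v,y\}$ with $y\in F$.
Then $v\in X$ and $y\notin Z_v$.
This gives~(d).
It also shows that only tied agents can have a partner in~$F$.

Next, let $A$ consist of the agents in $T\cap C$ and those of their partners that lie in~$C$.
Then $|A|\le2\tau$, and no pair of $M$ joins $A$ to~$R$.
No pair joins $F$ to $R$ either, as $R$ contains no tied agent.
So (b) holds, and (f) holds because $M$ is stable.

It remains to choose $d$ so that (a), (c), and (e) hold.
One such choice lets $d(a)$ be the $\tb_a$-best member of $\{v\in N(a)\cap C\mid M(a)\succeq_a v\}\cup\{\bot\}$.
This satisfies~(c).
It also makes $a$ cover every edge $\{a,v\}$ with $v\in C$ and $M(a)\succeq_a v$, so (a) and (e) follow from the stability of~$M$.
Now, as long as this preserves (a), (c), and~(e), replace some demand $d(a)$ by the next worse member of $(N(a)\cap C)\cup\{\bot\}$ under~$\tb_a$.

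We show that the final $d$ is envy-free.
Suppose that $d(a')=v$, $v\tb_a d(a)$, and $a\tb_v a'$.
Then $a$ does not cover $\{a,v\}$.
If $v\in A$, then $v$ covers $\{a,v\}$ by~(a), and so $v$ also covers $\{a',v\}$.
If $v\in R$, then (e) gives $M(v)\succeq_v a\succeq_v a'$.
If we lower $d(a')$ by one step, then $\{a',v\}$ is the only edge that $a'$ stops covering.
In both cases, this preserves (a), (c), and~(e), a contradiction.
\end{claimproof}

The proof of the next claim follows Miyazaki and Tamaki~\cite[Lemmas 5 and~8]{MT26}.

\begin{claim}\label{cl:list}
Given $Z$ and $A$, all envy-free maps $d$ can be listed in $\binom{|C|+|A|}{|A|}\cdot3.55^{|A|}\cdot n^{O(1)}$ time.
\end{claim}

\begin{claimproof}
There are $\binom{|C|+|A|}{|A|}$ vectors $(q_v)_{v\in C\cup\{\bot\}}$ of non-negative integers with sum~$|A|$.
For each of them, we build an instance with complete strict lists.
One side is~$A$.
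The other side has $q_v$ numbered \emph{slots} for each $v\in C\cup\{\bot\}$.
An agent $a\in A$ lists first the slots of its neighbors in the order~$\tb_a$, then the slots of~$\bot$, and then all other slots.
Slots of the same $v$ are listed by increasing number.
All slots of $v$ share one list.
For $v\in C$, it begins with $A\cap N(v)$ in the order~$\tb_v$.
It is arbitrary in all other respects.

Let $d$ be envy-free, and take the vector with $q_v=|d^{-1}(v)|$.
Match the $i$th slot of $v$ to the member of $d^{-1}(v)$ that is $i$th best on its list.
This matching is stable.
Indeed, suppose that $a$ prefers a slot of $v$ to its own slot, and let $a'$ be the partner of that slot.
If $v=d(a)$, then the slot has a smaller number, so it prefers $a'$ to~$a$.
Otherwise, $v\in N(a)$ and $v\tb_a d(a)$, so envy-freeness gives $a'\tb_v a$.

Hence we find every envy-free $d$ by listing the stable matchings of all these instances, reading off the corresponding maps, and discarding those that are not envy-free demand maps.
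The time bound follows from~(S2).
\end{claimproof}

The algorithm applies Claim~\ref{cl:solve} to every small guess and returns the largest matching found.
It is correct by Claims~\ref{cl:solve} and~\ref{cl:small}, and it does not need to know~$k$.

For the running time, let $s\coloneqq\min\{2\tau,4k\}$.
In a small guess, $|C|\le2|X|\le4k$ and $|Z|,|A|\le s$.
So the vector generating~$Z$, the indicator vector of $A$ in~$C$, and the vector $(q_v)_{v\in C}$ each have at most $4k$ entries and sum at most~$s$.
Thus the running time is at most
\[
\binom{4k+s}{s}^{3}\cdot3.55^{s}\cdot n^{O(1)}.
\]
From $s\le2\tau$ we get $\binom{4k+s}{s}\le\binom{4k+2\tau}{2\tau}\le\bigl(e(1+2k/\tau)\bigr)^{2\tau}$, which gives the first bound.
From $s\le4k$ we get $\binom{4k+s}{s}\le2^{8k}$, which gives the second.
\end{proof}

We now insert this algorithm into the case distinction of Chen et al.~\cite{CRS25}.

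\begin{corollary}\label{cor:scheme}
Given $\eps\in(0,\frac12]$, a factor-$(1-\eps)$ approximation for \maxSMTI can be computed in $(1/\eps)^{O(\tau)}\cdot n^{O(1)}$ time.
\end{corollary}

\begin{proof}
Compute any stable matching~$M_0$.
By Lemma~\ref{lem:paths}, the optimum $k$ is at most $|M_0|+\tau$.
\begin{description}
\item[Case 1:] $|M_0|\ge\tau/\eps$. Then $k-|M_0|\le\tau\le\eps k$, and we return~$M_0$.
\item[Case 2:] $|M_0|<\tau/\eps$. Then $2+k/\tau<3+1/\eps\le(1/\eps)^3$, and we apply Theorem~\ref{thm:exact}.\qedhere
\end{description}
\end{proof}

Finally, we show that the exponent must grow as $\tau\log(1/\eps)$, even for an algorithm that is designed for a single value of~$\eps$.
We combine Lemma~\ref{lem:selection} with the standard method of splitting a formula into blocks; see for instance~\cite{CCK20}.

\begin{theorem}\label{thm:gapeth}
Under Gap-ETH, there are constants $c,\eps_0>0$ such that \maxSMTI has
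\begin{compactenum}[(i)]
\item no factor-$(1-\eps)$ approximation with running time $(1/\eps)^{c\tau}\cdot n^{O(1)}$, for any fixed $\eps\in(0,\eps_0]$, and
\item no exact algorithm with running time $(2+k/\tau)^{c\tau/2}\cdot n^{O(1)}$.
\end{compactenum}
\end{theorem}

\begin{proof}
Let $\alpha$, $\lambda$, and $\Delta$ be as in (H4).
Put $c\coloneqq\lambda/17$ and $\kappa\coloneqq\frac{\alpha}{8(3\Delta+1)}$.
Let $b$ be the largest integer with $\eps<\kappa\cdot8^{-b}$.
We choose $\eps_0\le\frac13$ so small that $b\ge1$ and $2^b\ge8/\kappa$ whenever $\eps\le\eps_0$.
By the maximality of~$b$, we then have $1/\eps\le(8/\kappa)\cdot8^b\le16^b$.

Take a formula as in (H4) with $m\ge b$ clauses, and let $p\coloneqq\lceil m/b\rceil\le2m/b$.
Split the clauses into $p$ blocks of size at most~$b$.
Split the at most $3m$ variables into $p$ possibly empty blocks of size at most~$3b$.
Let $A_i$ consist of the assignments to the variables of the $i$th clause block that satisfy this block.
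If some $A_i$ is empty, then the formula is unsatisfiable and we stop.
Let $B_j$ consist of all assignments to the $j$th variable block.
We treat these $2p$ sets as disjoint.
An element of $A_i$ conflicts with an element of $B_j$ if they disagree on a variable.
Each set has at most $8^b$ elements, so $N+2p\le4p\cdot8^b$.
Let $I$ be the instance given by Lemma~\ref{lem:selection}.

If the formula is satisfiable, then $\OPT(I)=N+2p$.
A factor-$(1-\eps)$ approximation then returns a stable matching of size $N+2p-r$ with
\[
r\le\eps\cdot4p\cdot8^b<4\kappa p\le\frac{\alpha m}{(3\Delta+1)b}.
\]
Conversely, suppose that $I$ has a stable matching of size $N+2p-r$ with $r<\frac{\alpha m}{(3\Delta+1)b}$.
Take the selection and the sets $J_A,J_B$ from Lemma~\ref{lem:selection}(ii).
The selected elements of $B_1,\dots,B_p$ form an assignment to all variables.
It satisfies every clause whose block is in $J_A$ and whose variables all lie in blocks of~$J_B$.
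So it violates at most $rb+3rb\Delta<\alpha m$ clauses.

Thus an algorithm as in (i) distinguishes the two cases of (H4).
Since $b$ is a constant and $\tau\le2p\le4m/b$, it does so in time
\[
16^{bc\cdot4m/b}\cdot m^{O(1)}=2^{16cm}\cdot m^{O(1)}=O(2^{\lambda m}),
\]
contradicting Gap-ETH.

For (ii), use such an exact algorithm in the proof of Corollary~\ref{cor:scheme}.
Since $3+1/\eps\le(1/\eps)^2$ for $\eps\le\frac13$, this gives an algorithm as in~(i).
\end{proof}

\section{Conclusion}

We have examined the $\tau$ pairs that arbitrary tie-breaking may lose.
Under ETH, no \fpt-algorithm can guarantee a constant fraction of them.
All of them can be recovered in $(2+k/\tau)^{O(\tau)}\cdot n^{O(1)}$ time, and under Gap-ETH, this yields an approximation scheme whose exponent is optimal up to a constant factor.

Two questions remain open.
The first is whether $\fpt\neq\wone$ alone excludes additive error $\gamma\tau$ for $\frac12\le\gamma<1$.
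The second is whether the coefficient $1-1/L$ in Corollary~\ref{cor:length} is the exact polynomial-time threshold for ties of length~$L$.

\end{document}
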